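# CUBE-ROOT AND FIFTH-ROOT RATES FOR THE SAMPLE AVERAGE APPROXIMATION OF STABLE NONCONVEX PARETO SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Hausdorff distance between the global Pareto set of a nonconvex stochastic problem and that of its sample average approximation (SAA) with $N$ replications. The feasible set is compact. The sample objectives are bounded and may have kinks or jumps at diffusely distributed locations. Under a stability condition that holds for generic analytic or semialgebraic problems, we prove that the error is at most of order $(\log N/N)^{1/3}$ for kinks and $(\log N/N)^{1/5}$ for jumps. With $q\ge4$ objectives and $q$ variables, both rates are attained, logarithm included, by problems with polynomial expected objectives. With three objectives the exponents remain sharp, and we find a non-Gaussian local limit of the SAA Pareto set for a family of test problems. With two objectives and kinks, generic analytic problems on a box keep the rate $N^{-1/2}$. For $q\ge4$ objectives and $q$ variables, we also determine the minimax rate over stable problems on a box whose expected objectives have $\beta\ge3$ bounded derivatives. SAA attains this rate only when $\beta=3$, whereas a smoothed SAA attains it for every $\beta$.

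## 1 INTRODUCTION

Simulation models of inventory, energy and service systems are usually judged by several criteria at once. Their output is seldom smooth in the decision variables: shortage and recourse costs have kinks, and indicators of failure have jumps. Taking expectations often removes these features, but a finite sample average retains them. This paper determines their effect on the estimated set of optimal tradeoffs.

We consider the problem

$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_q(x))=E[F(x,\xi)],\tag{1}$$

where $X\subset\mathbb R^p$ is compact and $F(x,\xi)=(f_1(x,\xi),\dots,f_q(x,\xi))$. Given independent copies $\xi_1,\dots,\xi_N$ of $\xi$, its sample average approximation (SAA) is

$$\min_{x\in X}\ \hat F_N(x)=\frac1N\sum_{l=1}^NF(x,\xi_l).\tag{2}$$

**Definition 1** For $G:X\to\mathbb R^q$, the *Pareto set* $\mathcal P(G)$ consists of the points $x\in X$ for which no $y\in X$ satisfies $G(y)\le G(x)$ and $G(y)\ne G(x)$. The *weak Pareto set* $\mathcal W(G)$ consists of those for which no $y\in X$ satisfies $G(y)<G(x)$. Vector inequalities are componentwise.

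Write $\mathscr X^*=\mathcal P(F)$ and $\mathscr X_N=\mathcal P(\hat F_N)$, and let $\mathbb H$ be the Hausdorff distance.

Kim and Ryu (2011) proved one-sided convergence of first-order Pareto solutions for continuously differentiable sample objectives. They identified the convergence of $\mathscr X_N$ to $\mathscr X^*$ as the main goal and left it open. Consistency of SAA was also studied by Fliege and Xu (2011) and Bonnel and Collonge (2014). Central limit theorems at the rate $N^{-1/2}$ are known for strictly convex problems (Hunter and Pasupathy 2022) and convex quadratic problems (Liu et al. 2024). Without convexity, there are bounds on objective values (Súkeník and Lampert 2022, Ondes and Hunter 2025) and on stationarity residuals (Li, Wang, and Chen 2026). These do not bound the distance between the two solution sets.

For one objective with a nondegenerate minimizer, the standard rates are $N^{-1/2}$ for kinks and $N^{-1/3}$ for jumps (Kim and Pollard 1990, van der Vaart and Wellner 1996). We show that nonconvex Pareto sets obey different laws. Put $\ell_N=\log N/N$. Under the stability and noise conditions of Definitions 2 and 3, the orders of the Hausdorff error are those in Table 1.

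Table 1: Worst-case error when $F$ has $\beta\ge3$ bounded derivatives.

| | Jumps | Kinks |
|---|---|---|
| SAA | $\ell_N^{1/5}$ | $\ell_N^{1/3}$ |
| Smoothed SAA, and best possible | $\ell_N^{(\beta-2)/(2\beta-1)}$ | $\ell_N^{(\beta-2)/(2\beta-3)}$ |

The upper bounds hold for all $p$ and $q$, and those for SAA need no derivatives of $F$. We prove matching lower bounds on a box for $p=q\ge4$, and the same lower bounds without the logarithm for $p=q=3$. The slow rates of SAA persist under small generic perturbations of $F$. For kinks, three objectives is the threshold: generic analytic bi-objective problems on a box have error $O_P(N^{-1/2})$.

Section 2 proves the upper bounds for SAA. Section 3 presents the smoothed algorithm. Section 4 constructs test problems and uses them to prove the lower bounds and a limit law. Section 5 concludes.

## 2 CONVERGENCE RATE OF SAA METHOD

We assume that $\emptyset\ne X\subset B=[-1,1]^p$ and that the objectives are defined on $B'=[-2,2]^p$. Sample objectives are jointly measurable, and the probability space is complete. We use the Euclidean norm $\|\cdot\|$ on $\mathbb R^p$ and the maximum norm $|\cdot|$ on $\mathbb R^q$. For a $q\times p$ matrix, $\|A\|$ is the largest norm of a row. We write $\mathbf 1=(1,\dots,1)$ and
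$$\Delta_u^2f(x)=f(x+u)-2f(x)+f(x-u).$$
Positive constants $C$ and $c$ may change from line to line and never depend on $N$.

### 2.1 Stability and Noise Conditions

Some condition on $F$ is needed. Let $X=[0,1]$, and let every sample objective be $\xi x$ with $\xi$ uniform on $[-1,1]$. Then $\mathscr X^*=X$, while $\mathscr X_N$ is an endpoint.

**Definition 2** A continuous map $F$ is *$L$-stable* if
$$\mathbb H(\mathcal W(F+Q),\mathcal W(F))\le L\|Q\|$$
for every $Q(y)=Ay+\lambda\|y\|^2\mathbf 1$, where $\|Q\|=\|A\|+|\lambda|$. It is *stable* if this holds for some $L$.

The constant $L$ is similar to the condition number that Bianchi et al. (2012) define for linear perturbations of convex problems. It is finite for generic problems.

**Proposition 1** Suppose that

(i) $X$ is semialgebraic,

(ii) $F_0$ is real analytic near $B$, or is continuous and semialgebraic, and

(iii) $V$ is a finite-dimensional space of polynomial maps containing all the maps $Q$ above.

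Then $F_0+\theta$ is stable for all $\theta\in V$ outside a closed set of measure zero.

*Proof.* Daniilidis and Pang (2011) prove that a closed-valued set-valued map definable in an o-minimal structure is strictly continuous outside a definable set of lower dimension. For a map whose values are nonempty subsets of a compact set, strict continuity means local Lipschitz continuity for $\mathbb H$. The map $\theta\mapsto\mathcal W(F_0+\theta)$ is of this kind, since it is definable in the structure of restricted analytic functions. This gives the inequality for small $Q$. Enlarging $L$ gives it for all $Q$, because $X$ is bounded. □

**Definition 3** The sample objectives are of *type 0* (jumps), with constant $K$, if each $f_i(\cdot,\xi)$ is lower semicontinuous, is bounded in absolute value by $K$, and satisfies
$$E\sup_{y\in B',\,\|y-x\|\le r}|f_i(y,\xi)-f_i(x,\xi)|\le Kr\qquad(x\in B',\ r>0).$$
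They are of *type 1* (kinks) if, in addition, each $f_i(\cdot,\xi)$ is $K$-Lipschitz and
$$\operatorname{Var}\Delta_u^2f_i(x,\xi)\le K^2\|u\|^3\qquad(x\in B,\ \|u\|\le1).$$

Type 0 includes the indicator of $\{g(x,\xi)>0\}$ when $g$ is uniformly Lipschitz in $x$ and $g(x,\xi)$ has a uniformly bounded density.

Type 1 includes all uniformly bounded, uniformly Lipschitz convex sample functions with a $C^2$ mean. Indeed, $0\le\Delta^2_uf_i(x,\xi)\le C\|u\|$, and this variable has mean at most $C\|u\|^2$. Finite sums and differences of type 1 functions are again of type 1.

For type $m\in\{0,1\}$, the definition gives

$$\operatorname{Var}\Delta_u^2f_i(x,\xi)\le8K^2\|u\|^{2m+1}.\tag{3}$$

### 2.2 Any Number of Objectives

The next lemma compares a rough perturbation with a quadratic one. Its first part uses the penalty device familiar from variational principles (Borwein and Preiss 1987).

**Lemma 2** Let $F$ be $L$-stable, let $G$ have lower semicontinuous components, and let $x\in X$ and $\varepsilon>0$. Suppose that a matrix $A$ with $\|A\|\le\varepsilon$ satisfies

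$$|(G-F)(y)-(G-F)(x)-A(y-x)|\le\varepsilon^3+\varepsilon\|y-x\|^2\qquad(y\in X).\tag{4}$$

Then, with $C_0=2+13\sqrt p\,L$,

(a) $x\in\mathcal W(G)$ implies $d(x,\mathcal W(F))\le C_0\varepsilon$, and

(b) $x\in\mathcal W(F)$ implies $d(x,\mathcal P(G))\le C_0\varepsilon$.

*Proof.* Put $H(y)=F(y)+Ay$ and $H^\pm=H\pm2\varepsilon\|\cdot-x\|^2\mathbf 1$. Up to a constant, $H^\pm-F$ is a map $Q$ with $\|Q\|\le7\sqrt p\,\varepsilon$. Hence $\mathbb H(\mathcal W(H^\pm),\mathcal W(F))\le7\sqrt p\,L\varepsilon$.

For (a), let $z$ minimize $\max_i(H_i(y)-H_i(x))+2\varepsilon\|y-x\|^2$ over $y\in X$. Then $z\in\mathcal W(H^+)$, and the minimum is at most $0$. By (4) and $x\in\mathcal W(G)$, the minimum is at least $\varepsilon\|z-x\|^2-\varepsilon^3$. Thus $\|z-x\|\le\varepsilon$, which proves (a).

For (b), choose $z\in\mathcal W(H^-)$ with $\|z-x\|\le7\sqrt p\,L\varepsilon$. Minimizing $\sum_iG_i$ over the compact set $\{y\in X:G(y)\le G(z)\}$ gives $x'\in\mathcal P(G)$ with $G(x')\le G(z)$. Since $z\in\mathcal W(H^-)$, some index $i$ satisfies the first inequality below, and (4) gives the second:
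$$2\varepsilon\big(\|x'-x\|^2-\|z-x\|^2\big)\le H_i(x')-H_i(z)\le2\varepsilon^3+\varepsilon\|x'-x\|^2+\varepsilon\|z-x\|^2.$$
Hence $\|x'-x\|^2\le2\varepsilon^2+3\|z-x\|^2$. □

Taking $G=F$ and $\varepsilon\downarrow0$ shows that $\mathcal P(F)$ is dense in $\mathcal W(F)$. Consequently, if (4) holds at every $x$, with $A$ depending on $x$, then $\mathbb H(\mathcal P(G),\mathcal P(F))\le C_0\varepsilon$.

**Theorem 3** Suppose that

(i) $F$ is $L$-stable, and

(ii) the sample objectives are of type $m\in\{0,1\}$ with constant $K$.

Then there is $C=C(p,q,K,L)$ such that, for $N\ge3$, with probability at least $1-N^{-2}$,
$$\mathbb H(\mathscr X_N,\mathscr X^*)\le C\ell_N^{1/(5-2m)}.$$
In particular, with probability 1 this bound holds for all large $N$.

*Proof.* Put $e=\hat F_N-F$, $\delta=\ell_N^{1/(5-2m)}$, and
$$\omega(h)=\sup\{|\Delta_u^2e(x)|:x\in B,\ \|u\|\le h\}.$$
We claim that for each $h\in[\delta,1]$, with probability at least $1-N^{-2}$,

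$$\sup_{B'}|e|\le C\ell_N^{1/2},\qquad\omega(h)\le Ch^{m+1/2}\ell_N^{1/2}.\tag{5}$$

Take a $1/N$-net of the admissible pairs $(x,u)$, with at most $N^C$ points. By (3), Bernstein's inequality and a union bound, $|\Delta_u^2e(x)|\le C(h^{m+1/2}\ell_N^{1/2}+\ell_N)$ on the net.

Passing to the nearest net point moves each of $x$ and $x\pm u$ by at most $2/N$. The corresponding supremum in Definition 3 lies in $[0,2K]$ and has mean at most $2K/N$. By Bernstein's inequality, its sample average is at most $C\ell_N$ at all net points simultaneously. Since $\ell_N\le\delta^3=\delta^{m+1/2}\ell_N^{1/2}$, the second bound in (5) follows. The first follows in the same way from a net of $B'$. For large $C$, the total failure probability is at most $N^{-2}$.

Let $k$ be a smooth even function with integral one, supported in the unit ball. Put $k_h=h^{-p}k(\cdot/h)$ and $e_h=k_h*e$. On $B$,
$$e_h(x)-e(x)=\frac12\int\Delta^2_{hu}e(x)\,k(u)\,du,\qquad \nabla^2e_h(x)=\frac1{2h^2}\int\Delta^2_{hu}e(x)\,\nabla^2k(u)\,du.$$
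With supremum norms on $B$, this gives

$$\|e-e_h\|_\infty\le C\omega(h),\qquad\|\nabla^2e_h\|_\infty\le C\omega(h)/h^2.\tag{6}$$

Taylor's formula on $B$ also gives, for $w\in C^2(B)$ and $0<r\le1$,

$$\|\nabla w\|_\infty\le C\big(r^{-1}\|w\|_\infty+r\|\nabla^2w\|_\infty\big).\tag{7}$$

Combining (5), (6) and (7) with $r=1$, we obtain

$$\|e_h\|_{C^2(B)}\le Ch^{m-3/2}\ell_N^{1/2}.\tag{8}$$

At $h=\delta$ we have $\|e_h\|_{C^2(B)}\le C\delta$ and $\|e-e_h\|_\infty\le C\delta^3$. Thus (4) holds at every $x$ with $G=\hat F_N$, $A=\nabla e_h(x)$ and $\varepsilon=C\delta$. Lemma 2 gives the bound, and the Borel–Cantelli lemma gives the last statement. □

### 2.3 Two Objectives

Generic bi-objective problems have enough curvature to absorb kinks. The next lemma is in the spirit of the classification of one-parameter programs by Jongen, Jonker, and Twilt (1986). We prove the form we need.

For $H=(H_1,H_2)$, write $H^\lambda=\lambda H_1+(1-\lambda)H_2$. Call $z\in X$ *critical* for $H$, with multiplier $\lambda\in[0,1]$, if $\nabla H^\lambda(z)\cdot(y-z)\ge0$ for all $y\in X$. When $X$ is convex, weak Pareto points are critical.

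**Lemma 4** Let $q=2$, let $X$ be a box, and let $F_0$ be smooth. For almost every polynomial map $\theta$ of degree at most three, $F=F_0+\theta$ has the following property. There are $c,r>0$ such that, whenever $\|H-F\|_{C^2(B)}\le r$ and $z$ is critical for $H$ with $d(z,\mathcal W(F))\le r$,

$$\max_i\big(H_i(y)-H_i(z)\big)\ge c\|y-z\|^2\qquad(y\in X,\ \|y-z\|\le r).\tag{9}$$

*Proof.* Let $x\in\mathcal W(F)$ have multiplier $\lambda$ and lie in the relative interior of a face of dimension $d$. Let $S$ be the span of the coordinate directions $l$ with $\partial_lF^\lambda(x)=0$, and put $d'=\dim S\ge d$. Define $T=S$ if $\lambda\in\{0,1\}$, and $T=S\cap\nabla f_1(x)^\perp$ otherwise. We first show that, for almost every $\theta$, $\nabla^2F^\lambda(x)$ is positive definite on $T$ for all such $(x,\lambda)$.

By Sard's theorem, a smooth system that is a submersion in $\theta$ and has more equations than remaining unknowns has no solution for almost every $\theta$. This applies to each system below, because $\theta$ freely changes the derivatives of $f_1$ and $f_2$ at $x$ up to order three. There are finitely many choices of the face and of $S$.

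The $d'$ equations $\nabla F^\lambda|_S=0$ force $d'\le d+1$, and $d'=d$ if $\lambda\in\{0,1\}$. The two gradients cannot both vanish on a nonzero coordinate subspace containing the directions of the face, since that would impose more than $d$ equations on $x$. If $d=0$, these facts give $T=\{0\}$.

If $d\ge1$, they show that the program
$$\min\{t:\ f_i(y)-f_i(x)\le t\ (i=1,2),\ y\in X\}$$
has linearly independent active gradients at its solution $(x,0)$, and that at most one active constraint has a zero multiplier. Its critical cone is therefore $T$ or a half-space of $T$. The second-order necessary condition makes $\nabla^2F^\lambda(x)$ positive semidefinite on $T$. Suppose that this form has a unit null vector $v\in T$.

If $\lambda\in\{0,1\}$, then $\nabla F^\lambda|_S=0$ and $(\nabla^2F^\lambda v)|_S=0$. These are $2d$ equations in the $2d-1$ unknowns $(x,v)$, so this case is excluded.

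If $0<\lambda<1$, then for some $\mu\in\mathbb R$,
$$\nabla F^\lambda|_S=0,\qquad\nabla f_1\cdot v=0,\qquad(\nabla^2F^\lambda v-\mu\nabla f_1)|_S=0.$$
These are $2d'+1$ equations in the $d+d'+1$ unknowns $(x,\lambda,v,\mu)$, which excludes $d'=d+1$. If $d'=d$, then $\nabla f_1|_S\ne0$, so $x$ locally minimizes $F^\lambda$ on the level set of $f_1$ in the face. Along a curve in that level set with velocity $v$, the first two derivatives of $F^\lambda$ vanish. The third must also vanish, which means
$$\nabla^3F^\lambda[v,v,v]-3\mu\nabla^2f_1[v,v]=0.$$
This extra equation excludes the last case and proves positive definiteness.

Now suppose that (9) fails for all $c,r$. There are then $H^{(n)}\to F$ in $C^2$, critical points $z_n\to x\in\mathcal W(F)$ with multipliers $\lambda_n\to\lambda$, and points $y_n=z_n+t_nv_n\in X$ with $t_n\downarrow0$ and unit vectors $v_n\to v$, such that
$$\max_i\big(H^{(n)}_i(y_n)-H^{(n)}_i(z_n)\big)\le t_n^2/n.$$
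Hence $\nabla f_i(x)\cdot v\le0$ for both $i$. Criticality on a box holds coordinate by coordinate, so in the limit $\partial_lF^\lambda(x)v_l\ge0$ for every $l$. Together these inequalities imply $v\in T$. In the Taylor expansion of the $\lambda_n$-weighted sum at $z_n$, the linear term is nonnegative. Therefore $\nabla^2F^\lambda(x)[v,v]\le0$, a contradiction. □

**Theorem 5** Let $q=2$, let $X$ be a box, and let $F_0$ be real analytic near $B$. For almost every polynomial map $\theta$ of degree at most three, every problem with mean $F=F_0+\theta$ and sample objectives of type 1 satisfies
$$\mathbb H(\mathscr X_N,\mathscr X^*)=O_P(N^{-1/2}).$$

*Proof.* We may assume that $F$ is stable and satisfies Lemma 4. We first find $\varepsilon=O_P(N^{-1/2})$ such that

$$|e(y)-e(x)|\le\varepsilon\|y-x\|+\varepsilon^2\qquad(x,y\in B).\tag{10}$$

Let $N^{-1/2}/2\le h\le1$. On an $h^2$-net of the pairs $(x,u)$, Bernstein's inequality bounds the expected maximum of $|\Delta^2_ue(x)|$ by
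$$Ch^{3/2}\sqrt{\log(2/h)/N}+Ch\log(2/h)/N.$$
By Hoeffding's inequality, $\sqrt N e$ has sub-Gaussian increments for the Euclidean metric. Dudley's entropy bound then gives $E\sup_{B'}|e|\le CN^{-1/2}$, and bounds the expected error from passing to the net by $Ch^2\sqrt{\log(2/h)/N}$. Thus $E\omega(h)\le Ch^{5/4}N^{-1/2}$.

By (6) and (7), $\|\nabla(e_{h/2}-e_h)\|_\infty\le C\omega(h)/h$. Sum over dyadic scales from $1$ down to $h_N\in[N^{-1/2}/2,N^{-1/2}]$. This gives $\|\nabla e_{h_N}\|_\infty=O_P(N^{-1/2})$. Also $\|e-e_{h_N}\|_\infty=O_P(N^{-9/8})$, so (10) follows. We may now assume that $\varepsilon$ is small.

Let $x\in\mathscr X_N$, and let $z$ minimize $\max_i(f_i(y)-f_i(x))+\|y-x\|^2$ over $X$. By (10), $\|z-x\|\le2\varepsilon$. The point $z$ is critical for $H(y)=F(y)+2((z-x)\cdot y)\mathbf 1$, and
$$\max_i(H_i(y)-H_i(z))\ge-C\varepsilon\qquad(y\in X).$$
By compactness, this forces $d(z,\mathcal W(F))\le r$ when $\varepsilon$ is small. Using (9) for $\|y-z\|\le r$ and the last display elsewhere, we find that $z\in\mathcal W(H+C\varepsilon r^{-2}\|\cdot-z\|^2\mathbf 1)$. Stability gives $d(x,\mathcal W(F))\le C\varepsilon$.

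Conversely, let $x\in\mathcal W(F)$ and put $H=F-M\varepsilon\|\cdot-x\|^2\mathbf 1$. Choose $z\in\mathcal W(H)$ within $CM\varepsilon$ of $x$, and $x'\in\mathscr X_N$ with $\hat F_N(x')\le\hat F_N(z)$. By (10),
$$M\varepsilon\big(\|x'-x\|^2-\|z-x\|^2\big)\le\max_i(f_i(x')-f_i(z))\le\varepsilon\|x'-z\|+\varepsilon^2.$$
For a large fixed $M$ and small $\varepsilon$, this implies $\|x'-z\|\le r$. Then (9) gives $c\|x'-z\|^2\le C\varepsilon\|x'-z\|+\varepsilon^2$. Hence $\|x'-x\|\le C\varepsilon$. □

## 3 SMOOTHED SAA ALGORITHM

The bound in Theorem 3 does not improve when $F$ is smooth. To use smoothness, we average over nearby decisions before comparing them. Horowitz (1992) used smoothing for a similar purpose in a single-objective problem with jumps.

Fix an integer $\beta\ge3$. Let $\mathcal C_m(\beta,K,L)$ be the class of problems on $X$ whose sample objectives are of type $m$ with constant $K$, and whose mean is $L$-stable with $\|F\|_{C^\beta(B')}\le K$.

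**Initialization** Choose a kernel $k$ as in the proof of Theorem 3 whose moments of orders $1,\dots,\beta-1$ vanish. Set $h=\ell_N^{1/(2\beta-2m-1)}$.

**Step 1 (sampling)** Generate $\xi_1,\dots,\xi_N$ and form $\hat F_N$.

**Step 2 (smoothing)** Set $\tilde F_N=k_h*\hat F_N$ on $B$.

**Step 3 (non-dominated set)** Return $\tilde{\mathscr X}_N=\mathcal P(\tilde F_N)$.

**Theorem 6** There is $C$ such that, for every problem in $\mathcal C_m(\beta,K,L)$ and every $N\ge3$, with probability at least $1-N^{-2}$,
$$\mathbb H(\tilde{\mathscr X}_N,\mathscr X^*)\le C\ell_N^{(\beta-2)/(2\beta-2m-1)}.$$

*Proof.* Taylor's formula and the vanishing moments give $\|k_h*F-F\|_{C^2(B)}\le Ch^{\beta-2}$. Since $\beta\ge3$, we have $h\ge\ell_N^{1/(5-2m)}$. Thus (8) applies and gives $\|e_h\|_{C^2(B)}\le Ch^{\beta-2}$. Therefore (4) holds at every $x$ with $G=\tilde F_N$, $A=\nabla(G-F)(x)$ and $\varepsilon=Ch^{\beta-2}$. Apply Lemma 2. □

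For a stable, infinitely differentiable $F$, the exponent can be made arbitrarily close to $1/2$, even with jumps.

## 4 LOWER BOUNDS AND LIMIT LAW

### 4.1 Test Problems

Let $p=q\ge3$ and $n=q-1$. In this section we write $x=(y,z)\in X=[0,1]\times[-1,1]^n$. Define
$$F_0(y,z)=\big(z_1,\dots,z_n,\ \phi_0(y,z)\big),\qquad\phi_0(y,z)=y^3+z_1y^2+z_2y-3\sum_{i=1}^nz_i.$$
The last objective contains the unfolding of the boundary singularity $B_3$ of Arnold (1978). Let $\mathcal U$ be the open ball of radius $\eta$ about $F_0$ in $C^3(B')$, where $\eta>0$ is small and depends only on $q$. By Proposition 1, almost every small perturbation $Q$ of an analytic map in $\mathcal U$ makes it stable. In particular, $\mathcal U$ contains stable polynomial maps.

Let $\chi(z)\ge0$ be smooth, equal to $1$ for $\|z\|_\infty\le1/10$ and to $0$ for $\|z\|_\infty\ge1/8$. Put $\zeta=z_3$ if $q\ge4$, and $\zeta=0$ if $q=3$. Let $\xi=(\xi_{(1)},\xi_{(2)})$ have the uniform law $P_0$ on $[-1/2,1/2]^2$, and set
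$$g(x,\xi)=\chi(z)\,\big(y-\xi_{(1)}-\xi_{(2)}\zeta\big)_+^m,$$
where $t_+^0$ is the indicator of $t>0$. The *test problem* with mean $F\in\mathcal U$ has deterministic objectives $f_1,\dots,f_n$ and

$$f_q(x,\xi)=f_q(x)+g(x,\xi)-E_{P_0}g(x,\xi).\tag{11}$$

Under any law with density at most $2$ relative to $P_0$, the hyperplane $y=\xi_{(1)}+\xi_{(2)}\zeta$ meets a given ball of radius $r$ with probability at most $Cr$. Hence (11) is of type $m$, with one constant for all such laws.

Let $H$ be within $3\eta$ of $F_0$ in $C^3(B')$. The map $\Theta_H(x)=(y,H_1(x),\dots,H_n(x))$ is a diffeomorphism close to the identity. We write its values as $(y,u)$. The function $\Phi_H=H_q\circ\Theta_H^{-1}$ is defined on $[0,1]\times[-3/2,3/2]^n\supset\Theta_H(X)$ and is within $O(\eta)$ of $\phi_0$ in $C^3$. In particular,

$$\partial_{u_i}\Phi_H\le-1,\qquad5\le\partial_y^3\Phi_H\le7,\qquad\partial_{u_2}\partial_y\Phi_H\ge1/2.\tag{12}$$

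**Lemma 7** The following statements hold for small $\eta$.

(a) Let $x\in X$, $\|z\|_\infty\le1/2$ and $(y,u)=\Theta_H(x)$. Each of the conditions $x\in\mathcal P(H)$ and $x\in\mathcal W(H)$ holds exactly when $y$ minimizes $\Phi_H(\cdot,u)$ over $[0,1]$.

(b) Let $F\in\mathcal U$ be stable. There is $L$ such that $F+(0,\dots,0,w)$ is $L$-stable whenever $\|w\|_{C^3(B')}\le\eta$ and $w=0$ for $\|z\|_\infty\ge1/8$.

*Proof.* (a) Suppose that $y$ is a minimizer. For $u'\le u$ and any $y'$, (12) gives $\Phi_H(y',u')\ge\Phi_H(y',u)\ge\Phi_H(y,u)$, and the first inequality is strict if $u'\ne u$. Thus $x\in\mathcal P(H)$. If some $y'$ gives a smaller value, then $\Theta_H^{-1}(y',u)\in X$ dominates $x$. Decreasing every $u_i$ slightly makes the domination strict.

(b) Write $\bar w=(0,\dots,0,w)$. It suffices to consider $\varepsilon=\|Q\|$ below a small constant independent of $w$.

We first show that $\mathcal W(F+Q)$ and $\mathcal W(F+\bar w+Q)$ agree on $\{\|z\|_\infty\ge1/4\}$. The two maps have the same $\Theta$. Suppose that, for one of them, a point $x$ of this region is strictly dominated by $x'=(y',z')$. If $\|z'\|_\infty\ge1/8$, the same holds for the other map. Otherwise, keep $y'$ fixed and move the coordinate $u'$ of $x'$ along the segment toward the coordinate $u$ of $x$. The last objective decreases by (12). Before reaching $u$, we meet a point of $X$ with $\|z\|_\infty=3/16$. It strictly dominates $x$ for both maps.

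Now let $H,H'$ be $F+\bar w$ and $F+\bar w+Q$, in either order, and let $x\in\mathcal W(H)$. We must find a point of $\mathcal W(H')$ within $C\varepsilon$ of $x$. If $\|z\|_\infty\ge3/8$, the previous paragraph and the stability of $F$ provide one.

Suppose that $\|z\|_\infty<3/8$, and let $(y,u)=\Theta_H(x)$. The uniform $C^3$ bounds give $\|\Phi_H-\Phi_{H'}\|_{C^2}\le C\varepsilon$ and $\|\Theta_H^{-1}-\Theta_{H'}^{-1}\|_\infty\le C\varepsilon$. By (a), it is enough to find $u'$ within $C\varepsilon$ of $u$ such that $y$ minimizes $\Phi_{H'}(\cdot,u')$.

We have $y\ne1$, because $\partial_y\Phi_H(1,u)>0$. If $y=0$, increase $u_2$ by $C\varepsilon$. By (12), this gives $\partial_y\Phi_{H'}(\cdot,u')\ge\partial_y\Phi_H(\cdot,u)$, so $0$ remains a minimizer. If $0<y<1$, define
$$\alpha_H(u)=\Big(\int_0^1s\,\partial_y^2\Phi_H(sy,u)\,ds,\ \ \partial_y\Phi_H(y,u)\Big).$$
When the second component is zero, the first equals $(\Phi_H(0,u)-\Phi_H(y,u))/y^2$. Since $\partial_y\Phi_H$ is strictly convex in $y$, the point $y$ is a minimizer exactly when the second component is zero and the first is nonnegative. The Jacobian of $\alpha_{H'}$ in $(u_1,u_2)$ is within $O(\eta)$ of $\left(\begin{smallmatrix}1&0\\2y&1\end{smallmatrix}\right)$, and $\|\alpha_H-\alpha_{H'}\|_\infty\le C\varepsilon$. The inverse function theorem gives $u'$ within $C\varepsilon$ of $u$ with $\alpha_{H'}(u')=\alpha_H(u)$. □

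Around a single point, the noise can be bounded without a logarithm. The proof is the dyadic shell argument of Kim and Pollard (1990). Put $\delta_N=N^{-1/(5-2m)}$.

**Lemma 8** Let the law of $\xi$ have density at most $2$ relative to $P_0$, and let $\bar g(x)$ be the sample mean of $g(x,\xi)$ minus its expectation. Fix $x^\circ\in X$ with $\|z^\circ\|_\infty\le1/15$. There are a random vector $A_N$ and a random variable $M_N\ge0$ such that
$$|\bar g(x)-\bar g(x^\circ)-A_N\cdot(x-x^\circ)|\le M_N\big(\delta_N^3+\delta_N\|x-x^\circ\|^2\big)\qquad(x\in X).$$
Moreover, $E\|A_N\|\le CN^{-1/2}$ and $EM_N\le C$, uniformly in the law and in $x^\circ$.

*Proof.* Let $D(\xi)=\nabla_xg(x^\circ,\xi)$. This gradient exists almost surely, is bounded, and is zero if $m=0$. Let $A_N$ be its centered sample mean. Consider the functions
$$\xi\mapsto g(x,\xi)-g(x^\circ,\xi)-D(\xi)\cdot(x-x^\circ),\qquad\|x-x^\circ\|\le r.$$
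Each is affine on the cells cut out by two lines in the $\xi$-plane, so they form a VC-subgraph class of bounded index. For small $r$, they are bounded by $Cr^m$ and vanish unless the random hyperplane meets the ball. For every $r$, they therefore have an envelope with $L^2$ norm at most $Cr^{m+1/2}$.

For a VC-subgraph class of bounded index, the expected supremum of the absolute centered sample mean is at most $CN^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Apply this with $r=2^j\delta_N$, $j\ge0$. Since $N^{-1/2}=\delta_N^{5/2-m}$, the smallest admissible $M_N$ satisfies $EM_N\le C\sum_{j\ge0}2^{j(m-3/2)}<\infty$. □

### 4.2 Lower Bounds

An *estimator* is a random subset of $\mathbb R^p$ computed from $\xi_1,\dots,\xi_N$ and the map $F(\cdot,\cdot)$. It may evaluate the sample objectives without limit, but it does not know the law of $\xi$.

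**Theorem 9** Let $p=q\ge3$, $X=[0,1]\times[-1,1]^{q-1}$ and $m\in\{0,1\}$.

(a) If $q\ge4$ and $F\in\mathcal U$ is stable, there is $c>0$ such that the test problem satisfies
$$\Pr\big(\mathbb H(\mathscr X_N,\mathscr X^*)\ge c\,\ell_N^{1/(5-2m)}\big)\to1.$$

(b) If $q\ge4$ and $\beta\ge3$ is an integer, there are $K,L,c>0$ with the following property. For all large $N$ and every estimator $\hat S_N$, some problem in $\mathcal C_m(\beta,K,L)$ satisfies
$$\Pr\big(\mathbb H(\hat S_N,\mathscr X^*)\ge c\,\ell_N^{(\beta-2)/(2\beta-2m-1)}\big)\ge1/3.$$

(c) If $q=3$, statement (b) holds with $1/N$ in place of $\ell_N$.

*Proof.* For (a), take $\beta=3$. For (b) and (c), take a stable polynomial $F\in\mathcal U$. We keep the sample objectives (11) fixed and change the law of $\xi$.

*Step 1 (alternative laws).* If $q\ge4$, put $h=\tau\ell_N^{1/(2\beta-2m-1)}$ and $J=\lfloor h^{-1/2}\rfloor$, and space $\zeta_1,\dots,\zeta_J$ evenly across $[-1/20,1/20]$. If $q=3$, put $h=\tau N^{-1/(2\beta-2m-1)}$, $J=1$ and $\zeta_1=0$. The constant $\tau\in(0,1)$ is chosen in Step 3.

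Let $\psi\in C_c^\infty(-1,1)$ equal $t^2$ near $0$. Define
$$\nu_j(\xi)=\gamma h^{\beta-m-1}\psi^{(m+1)}\Big(\frac{\xi_{(1)}+\xi_{(2)}\zeta_j}{h}\Big).$$
For large $N$, $1+\nu_j$ is a density relative to $P_0$, bounded by $2$. Call the resulting law $P_j$. Integrating in $\xi_{(1)}$ shows that the mean under $P_j$ is $F^{(j)}=F+(0,\dots,0,w_j)$, where

$$w_j(x)=\gamma h^\beta\chi(z)\int_{-1/2}^{1/2}\psi\Big(\frac{y-s(\zeta-\zeta_j)}h\Big)ds.\tag{13}$$

Fix $\gamma>0$ so small that $\|w_j\|_{C^\beta(B')}\le\eta$ for all $h\le1$. By Lemma 7(b), the problems with laws $P_0,\dots,P_J$ lie in one class $\mathcal C_m(\beta,K,L)$ that does not depend on $N$.

*Step 2 (separation).* Put $\rho=\gamma h^{\beta-2}$. We construct points with

$$x_j\in\mathcal W(F^{(j)}),\qquad d(x_j,\mathcal W(F))\ge c_1\rho.\tag{14}$$

The maps $F$ and $F^{(j)}$ have the same $\Theta$. Write $\Phi$ and $\Phi_j$ for their last objectives in these coordinates.

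For $(z_1,z_2)\in[-1/20,1/20]^2$, set $z_3=\zeta_j$ if $q\ge4$, set any remaining coordinates to zero, and define $u$ by $\Theta(0,z)=(0,u)$. The map
$$(z_1,z_2)\mapsto\big(\tfrac12\partial_y^2\Phi_j(0,u),\ \partial_y\Phi_j(\rho/7,u)\big)$$
differs from the identity by $O(\eta+\rho)$. By Brouwer's theorem it has a zero. For the corresponding $u$, (12) shows that $\Phi_j(\cdot,u)$ is convex, so $\rho/7$ is a minimizer. Lemma 7(a) gives $x_j:=\Theta^{-1}(\rho/7,u)\in\mathcal W(F^{(j)})$.

By (13), the gradient of $w_j$ vanishes at $(0,z)$, and its Hessian there is the quadratic form $2\rho\,(dy^2+d\zeta^2/12)$. Hence $\partial_y^2\Phi(0,u)\le-2\rho$, and (12) gives $\partial_y^2\Phi(\rho/7,u)\le-\rho$. Since $\partial_y^2\Phi$ is Lipschitz, all points within $c_1\rho$ of $x_j$ have $0<y<1$ and $\partial_y^2\Phi<0$. By Lemma 7(a), none belongs to $\mathcal W(F)$. This proves (14).

*Step 3 (closeness of the laws).* Each $\nu_j$ is supported on a strip of area at most $2h$. Two different strips meet in area at most $4h^2/|\zeta_j-\zeta_{j'}|\le Ch^{3/2}$. Thus
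$$E_{P_0}\nu_j^2\le Ch^{2\beta-2m-1},\qquad|E_{P_0}\nu_j\nu_{j'}|\le Ch^{2\beta-2m-1}h^{1/2}\quad(j\ne j').$$
Let $\bar P=J^{-1}\sum_{j=1}^JP_j^{N}$ be the mixture of the product laws. Then
$$E_{P_0^N}\Big(\frac{d\bar P}{dP_0^N}\Big)^2=\frac1{J^2}\sum_{j,j'}\big(1+E_{P_0}\nu_j\nu_{j'}\big)^N.$$
For $q\ge4$, this is at most $J^{-1}N^{C\tau}+\exp(Ch^{1/2}\log N)$, which tends to $1$ if $\tau$ is small. The total variation distance between $\bar P$ and $P_0^N$ then tends to zero. For $q=3$, the second moment is at most $e^{C\tau}$, so a small $\tau$ makes that distance at most $1/4$.

*Step 4 (arbitrary estimators).* Let $\mathcal E$ be the event $\mathbb H(\hat S_N,\mathcal W(F))<c_1\rho/2$. On $\mathcal E$, (14) gives $\mathbb H(\hat S_N,\mathcal W(F^{(j)}))\ge c_1\rho/2$ for every $j$. By Step 3, $P_0^N(\mathcal E^c)+\bar P(\mathcal E)\ge3/4$ for large $N$. Thus one of the $J+1$ problems has error at least $c_1\rho/2$ with probability at least $3/8$. All these problems are stable, so their Pareto sets are dense in their weak Pareto sets. This proves (b) and (c).

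*Step 5 (SAA on the fixed problem).* Let $q\ge4$ and $\beta=3$, so that $\rho=\gamma\tau\ell_N^{1/(5-2m)}$. Under $P_j^N$, Lemma 8 verifies (4) at the single point $x_j$, with $F^{(j)}$ in place of $F$, $G=\hat F_N$ and
$$\varepsilon=\max(1,M_N)\,\delta_N+\|A_N\|.$$
Here $E\varepsilon\le C\delta_N=o(\rho)$, uniformly in $j$. Lemma 2(b) gives $d(x_j,\mathscr X_N)\le C\varepsilon$. By (14), the event
$$\mathbb H(\mathscr X_N,\mathcal W(F))\ge c_1\rho/2$$
therefore has $\bar P$-probability tending to $1$. By Step 3, the same is true under $P_0^N$. This proves (a). □

For $p=q\ge4$ and large $K,L$, Theorems 6 and 9(b) determine the minimax rate on this box. Theorem 3 shows that SAA attains it when $\beta=3$. Theorem 9(a) shows that SAA misses it by a power of $\ell_N$ for every $\beta\ge4$.

### 4.3 Limit Law for Three Objectives

Let $q=3$, $F\in\mathcal U$ and $\Phi=\Phi_F$. With $(y,u)=\Theta_F(x)$, define
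$$\Psi(x)=\big(y,\ \tfrac12\partial_y^2\Phi(0,u),\ \partial_y\Phi(0,u)\big).$$
This map is $C^1$-close to the identity. Let $x^*$ be its unique zero, and put $\kappa=\partial_y^3\Phi(\Theta_F(x^*))/6>0$. For a continuous function $Y$ on $[0,\infty)$, define
$$\mathcal S(Y)=\{(0,a,b):a\in\mathbb R,\ b\ge0\}\ \cup\ \Big\{(t,a,0):\ t\in\operatorname*{argmin}_{v\ge0}\big[Y(v)+\kappa v^3+av^2+\sigma v\big]\text{ for some }\sigma\in\mathbb R\Big\}.$$
The second set records the points where $Y(v)+\kappa v^3+av^2$ has a supporting line. Related contact sets with quadratic drift appear in Groeneboom (1989) and Sinai (1992). We give closed sets the Fell topology, which corresponds to Painlevé–Kuratowski convergence.

**Theorem 10** Consider the test problem with $q=3$ and any $F\in\mathcal U$. Let $Y$ be standard Brownian motion if $m=0$, and its integral from $0$ if $m=1$. Then

(a) the closure of $\delta_N^{-1}(\mathscr X_N-x^*)$ converges in distribution to $\nabla\Psi(x^*)^{-1}\mathcal S(Y)$,

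(b) the closure of $\delta_N^{-1}(\mathscr X^*-x^*)$ converges to $\nabla\Psi(x^*)^{-1}\mathcal S(0)$, and

(c) $\Pr(\mathbb H(\mathscr X_N,\mathscr X^*)\le\varepsilon_N)\to0$ for every sequence $\varepsilon_N=o(N^{-1/(5-2m)})$.

*Proof.* Write $\delta=\delta_N$. The error in the last objective is $\chi(z)\bar e(y)$, where $\bar e(y)$ is the centered sample mean of $(y-\xi_{(1)})_+^m$. Since $\sup|\bar e|\to0$ in probability, the last SAA objective is strictly decreasing in each $u_i$ with probability tending to one. The argument for $\mathcal P(H)$ in Lemma 7(a) uses only this monotonicity. Also, $\chi=1$ along every curve of constant $u$ that passes near $x^*$. Thus a point near $x^*$ lies in $\mathscr X_N$ exactly when $y$ minimizes $\Phi(\cdot,u)+\bar e$ over $[0,1]$.

Apply Lemma 8 at $x^\circ=0$, and let $s_N$ be the first component of $A_N$. Put
$$Y_N(v)=\delta^{-3}\big[\bar e(\delta v)-\bar e(0)-s_N\delta v\big].$$
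Then $s_N/\delta\to0$ in probability, and $|Y_N(v)|\le M_N(1+v^2)$ on $[0,1/\delta]$.

Let $Z_N(v)$ be $\sqrt{N/\delta}$ times the centered sample frequency of $\{0\le\xi_{(1)}<\delta v\}$. Since $\delta\to0$ and $N\delta\to\infty$, this local empirical process converges in distribution to Brownian motion, uniformly on compact intervals. We have $Y_N=Z_N$ if $m=0$, and $Y_N(v)=\int_0^vZ_N$ if $m=1$. By passing to subsequences and using an almost sure representation, we may assume that $Y_N\to Y$ locally uniformly, $M_N$ is bounded, and $s_N/\delta\to0$.

Use the coordinates $\Psi(x)=\delta\,(t,a,b)$. By Taylor's formula, $x\in\mathscr X_N$ exactly when $t$ minimizes

$$v\mapsto Y_N(v)+\kappa_N(v,a,b)\,v^3+av^2+\sigma v,\qquad0\le v\le1/\delta,\tag{15}$$

where $\sigma$ is defined by $b=\delta\sigma-s_N/\delta$. Here $5/6\le\kappa_N\le7/6$ by (12), and $\kappa_N\to\kappa$ locally uniformly.

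Suppose that such points $(t_N,a_N,b_N)$ converge to $(t,a,b)$ along a subsequence. If $t>0$, comparing the value of (15) at $t_N$ with its values at $t/2$ and $2t$ shows that $\sigma_N$ is bounded. Hence $b=0$, and passing to the limit gives $(t,a,0)\in\mathcal S(Y)$. If $t=0$, comparison with $v=1$ bounds $\sigma_N$ from below, so $b\ge0$. The outer limit is therefore contained in $\mathcal S(Y)$.

For the inner limit, first fix $a$ and $b>0$. Then $\sigma_N\to+\infty$, while the sum of the other terms of (15) is uniformly bounded below. The minimizers tend to $0$, so $(0,a,b)$ belongs to the inner limit.

Next, let $t$ minimize the limiting function for some $(a,\sigma)$. Adding $\epsilon(v-t)^2$ makes $t$ the unique minimizer and changes the parameters to $(a+\epsilon,\sigma-2\epsilon t)$. Choose $b_N=\delta(\sigma-2\epsilon t)-s_N/\delta$, which tends to $0$. The minimizers of (15) are bounded, by the quadratic bound on $Y_N$, and hence converge to $t$. Thus $(t,a+\epsilon,0)$ belongs to the inner limit. The inner limit is closed, so it contains $\mathcal S(Y)$.

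Since $\Psi$ is a $C^1$ diffeomorphism near $x^*$, this proves (a). The same argument without noise proves (b).

For (c), note that $(1,0,0)\in\mathcal S(0)$. If this point belonged to $\mathcal S(Y)$, we would have $\Delta_r^2Y(1)\ge-6\kappa r^2$ for $0<r<1$. However, $r^{-m-1/2}\Delta_r^2Y(1)$ has a nondegenerate centered normal law that does not depend on $r$. It is therefore below $-1$ for infinitely many $r\in\{1/2,1/3,\dots\}$ with positive probability. By the zero–one law for Brownian increments near time $1$, this probability is one. Since $m+1/2<2$, we conclude that $(1,0,0)\notin\mathcal S(Y)$ almost surely.

Let $v^*=\nabla\Psi(x^*)^{-1}(1,0,0)$. By (b), $\delta^{-1}d(x^*+\delta v^*,\mathscr X^*)\to0$. By (a), $\delta^{-1}d(x^*+\delta v^*,\mathscr X_N)$ converges in distribution to an almost surely positive variable. The difference of these two quantities is at most $\delta^{-1}\mathbb H(\mathscr X_N,\mathscr X^*)$, which proves (c). □

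## 5 CONCLUSION

For stable problems with sample objectives of type 0 or 1, the whole SAA Pareto set converges to the true one. With three or more objectives, the worst-case exponents are $1/5$ for jumps and $1/3$ for kinks. In the test problems, part of the Pareto set is located by a second derivative of the expected objectives, and a rough sample average estimates that derivative poorly. Smoothing before the dominance comparison gives the minimax rate for $p=q\ge4$, and gives it up to a logarithmic factor for $p=q=3$.

Several questions remain. We have not closed the logarithmic gap for three objectives, nor found the sharp rate for two objectives with jumps. Our lower bounds use as many variables as objectives. Finally, the rates count replications and assume that the deterministic problem is solved exactly. The corresponding rates when every function evaluation is charged to the budget are a subject for further study.

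## REFERENCES

Arnold, V. I. 1978. "Critical Points of Functions on a Manifold with Boundary, the Simple Lie Groups $B_k$, $C_k$, and $F_4$ and Singularities of Evolutes". *Russian Mathematical Surveys* 33 (5): 99–116.

Bianchi, M., E. Miglierina, E. Molho, and R. Pini. 2012. "Some Results on Condition Numbers in Convex Multiobjective Optimization". arXiv:1201.5795.

Bonnel, H., and J. Collonge. 2014. "Stochastic Optimization over a Pareto Set Associated with a Stochastic Multi-Objective Optimization Problem". *Journal of Optimization Theory and Applications* 162:405–427.

Borwein, J. M., and D. Preiss. 1987. "A Smooth Variational Principle with Applications to Subdifferentiability and to Differentiability of Convex Functions". *Transactions of the American Mathematical Society* 303:517–527.

Daniilidis, A., and C. H. J. Pang. 2011. "Continuity and Differentiability of Set-Valued Maps Revisited in the Light of Tame Geometry". *Journal of the London Mathematical Society* 83:637–658.

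Fliege, J., and H. Xu. 2011. "Stochastic Multiobjective Optimization: Sample Average Approximation and Applications". *Journal of Optimization Theory and Applications* 151:135–162.

Groeneboom, P. 1989. "Brownian Motion with a Parabolic Drift and Airy Functions". *Probability Theory and Related Fields* 81:79–109.

Horowitz, J. L. 1992. "A Smoothed Maximum Score Estimator for the Binary Response Model". *Econometrica* 60:505–531.

Hunter, S. R., and R. Pasupathy. 2022. "Central Limit Theorems for Constructing Confidence Regions in Strictly Convex Multi-Objective Simulation Optimization". In *Proceedings of the 2022 Winter Simulation Conference*.

Jongen, H. T., P. Jonker, and F. Twilt. 1986. "Critical Sets in Parametric Optimization". *Mathematical Programming* 34:333–353.

Kim, J., and D. Pollard. 1990. "Cube Root Asymptotics". *Annals of Statistics* 18:191–219.

Kim, S., and J. Ryu. 2011. "The Sample Average Approximation Method for Multi-Objective Stochastic Optimization". In *Proceedings of the 2011 Winter Simulation Conference*.

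Li, Y., L. Wang, and X. Chen. 2026. "An Adaptive Projected-Gradient Algorithm for Sample-Average Approximations of Stochastic Multi-Objective Optimization". arXiv:2609.02722.

Liu, Z., S. R. Hunter, N. Kong, and R. Pasupathy. 2024. "Uncertainty Quantification for Multiobjective Stochastic Convex Quadratic Programs". Optimization Online preprint.

Ondes, B. E., and S. R. Hunter. 2025. "Global Multi-Objective Simulation Optimization: Error Bounds and Convergence Rates". Optimization Online preprint.

Sinai, Y. G. 1992. "Statistics of Shocks in Solutions of Inviscid Burgers Equation". *Communications in Mathematical Physics* 148:601–621.

Súkeník, P., and C. H. Lampert. 2022. "Generalization in Multi-Objective Machine Learning". arXiv:2208.13499.

van der Vaart, A. W., and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. New York: Springer.
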